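\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\gs}{g_{\mathrm{sdp}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ind}{ind}

\begin{document}

\title{Noiseless Linear Secure Sensor Design:\\ Tight Guarantees and the Value of Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the design of noiseless linear sensors for a linear-quadratic-Gaussian system whose controller may be taken over, at most once, by an undetected attacker. Sayin and Ba\c{s}ar stated that a semi-definite program (SDP) computes the best memoryless sensor of this kind. We show that this statement fails in general, and we replace it with sharp ones. We measure a sensor by its benefit, the cost that it saves relative to disclosing nothing. For state dimension $m$ and horizon $n$, we give an explicit memoryless sensor whose benefit is at least $1/\min\{m,n\}$ of the SDP value. This fraction is best possible for every $m$ and $n$, even with time-invariant data and one attacker. Furthermore, for every fixed $\delta\in(0,1)$, approximating the best memoryless benefit within a factor $\min\{m,n\}^{1-\delta}$ is NP-hard. Sensors that also read the previous state do much better. Their supremal benefit is at least half of the SDP value, which is tight, and for stable plants it is within an additive constant of that value, uniformly in the horizon. In contrast, we exhibit a stable three-state plant on which memoryless sensors lose an amount proportional to the horizon.
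\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} attacker who has gained access to the controller of a cyber-physical system may operate it for a long time before being noticed. Much of the literature on such systems concerns detection and its limits, e.g., \cite{mo,pasqualetti}. Until detection takes place, however, the attacker depends on the sensors just as the legitimate controller does. The designer can therefore limit the damage by choosing what the sensors disclose. This is a dynamic form of Bayesian persuasion \cite{kg}.

For one stage, a Gaussian state, and quadratic costs, Tamura \cite{tamura} has shown that a noiseless linear signal is optimal. In \cite{sab}, Sayin, Akyol, and Ba\c{s}ar have bounded the multi-stage problem by a semi-definite program (SDP) over the covariances of the state estimate. Their Theorem~4 states that this SDP always has a solution described by idempotent matrices. In \cite{source}, Sayin and Ba\c{s}ar have formulated secure sensor design against undetected infiltration and computed the reactions of friendly and adversarial controllers. Their main result \cite[Theorem~2]{source} invokes the idempotent solution to conclude that the SDP yields the optimal noiseless memoryless linear sensor.

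Later, in \cite{robust,deception}, the same two authors have proved that every feasible point of the SDP can be realized if the sensor adds independent Gaussian noise to its output. A related construction appears in \cite{tanaka}. Reference \cite{robust} finds that noise can be needed under a worst-case criterion, and contrasts this with the Bayesian criterion of \cite{source}, under which it was understood to be unnecessary. We are not aware of earlier work that questions the latter conclusion.

The idempotent solution need not exist; Section~\ref{sec:examples} gives a $2\times2$ example that can be checked by hand. This raises two questions. How much of the SDP value can a noiseless memoryless linear sensor secure, and at what computational cost? Can the remainder be recovered without a noise generator and without giving up linearity?

We answer both in the model of \cite{source}, which has linear Gaussian dynamics, quadratic costs, and scenarios with at most one infiltration. Performance is the cost saved relative to a sensor that discloses nothing. With $m$ the state dimension and $n$ the horizon, the main contributions are the following:
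\begin{itemize}
\item We give a recursion, requiring no SDP solver, that returns a noiseless memoryless linear sensor with at least $1/\min\{m,n\}$ of the SDP value (Theorem~\ref{thm:memoryless}).
\item We show that noiseless linear sensors with one step of memory can approach every feasible point of the SDP that discloses nothing at the first stage. In supremum, they lose at most a factor of $2$, and at most a horizon-independent additive constant on stable plants (Theorem~\ref{thm:memory}).
\item We prove that the factors $\min\{m,n\}$ and $2$ are tight, and that the memoryless problem is NP-hard to approximate within $\min\{m,n\}^{1-\delta}$ for any fixed $\delta\in(0,1)$ (Theorem~\ref{thm:graph} and Corollary~\ref{cor}). In particular, \cite[Theorem~2]{source} fails for some games of every size $m,n\ge2$.
\item We exhibit a fixed stable plant on which the loss of memoryless sensors grows linearly with $n$ (Theorem~\ref{thm:long}).
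\end{itemize}

Several ideas come from elsewhere. For a constant state with identity covariance, feasible points of the SDP have the form of generalized quantum measurements, and noiseless sensors correspond to projective ones. In that static setting, Oszmaniec, Maciejewski, and Pucha{\l}a \cite{omp} have obtained a tight factor equal to the dimension. Our lower bound builds on their observation that non-orthogonal rank-one outcomes exclude each other in a projective measurement. Here the state also receives fresh noise at every stage, and the objective must arise from a time-invariant control problem. Our recursion is a matrix version of the local-ratio method \cite{barnoy}, and our use of memory parallels the use of an ancilla in Naimark's dilation. Hardness results are known for selecting sensors from a finite list under a budget \cite{tzoumas,ye}; our problem has neither a list nor a budget.

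Sections~\ref{sec:prob} and \ref{sec:game} describe the system and the game. Section~\ref{sec:controller} derives the SDP from the controller's reactions. Section~\ref{sec:sensor} constructs the sensors, and Section~\ref{sec:limits} proves the matching limits. Section~\ref{sec:examples} contains two examples, and Section~\ref{sec:conclusion} concludes.

\noindent{\bf Notations:} We write $x_{[1,k]}$ for $x_1,\ldots,x_k$, a prime for transposition, and $\dagger$ for the pseudo-inverse. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|x\|_Q^2:=x'Qx$. The standard basis vectors are $e_j$, and $X(i,j):=e_i'Xe_j$. The order $\preceq$ is the semi-definite order. The size of a largest independent set of a graph $\cG$ is $\ind(\cG)$.

\section{Problem Formulation}\label{sec:prob}

Following \cite{source}, consider the system
\begin{equation}
x_{k+1}=Ax_k+Bu_k+v_k,\qquad k=1,\ldots,n,
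\end{equation}
with $x_k\in\R^m$, $u_k\in\R^r$, and $A$ non-singular. The vectors $x_1,v_1,\ldots,v_n$ are independent zero-mean Gaussians, with $\cov(x_1)=\Sigma_1\succ0$ and $\cov(v_k)=\Sigma_v\succ0$.

The sensor (S) emits $s_k\in\R^m$, and the controller (C) applies $u_k=\gamma_k(s_{[1,k]})$ with $\gamma_k$ Borel measurable. For $p\in\{0,1,\infty\}$, let $\Upsilon_p$ be the class of sensors of the form
\begin{equation}
s_k=L_k'\zeta_k,\qquad \zeta_k:=\big(x_j:\ \max\{1,k-p\}\le j\le k\big),
\end{equation}
with deterministic matrices $L_k$. Thus $\Upsilon_0$ is the memoryless class of \cite{source}, and a sensor in $\Upsilon_1$ reads $x_k$ and $x_{k-1}$. None of these sensors adds noise.

{\em Friendly Objective.} The friendly controller F minimizes
\begin{equation}\label{eq:JF}
\E\sum_{k=1}^n\big(\|x_{k+1}\|_{Q_\F}^2+\|u_k\|_{R_\F}^2\big),
\end{equation}
where $Q_\F\succeq0$ and $R_\F\succ0$. Let $u_{\F,k}$ be the input that F generates in the absence of infiltration.

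{\em Adversarial Objectives.} There are finitely many attackers $\A_i$. If $\A_i$ takes over from F at stage $\kappa$, it minimizes
\begin{equation}\label{eq:JA}
\E\sum_{k=\kappa}^n\big(\|x_{k+1}-z_i\|_{Q_{\A_i}}^2+\lambda_i\|x_{k+1}\|_{Q_\F}^2+\|u_k-u_{\F,k}\|_{R_{\A_i}}^2\big),
\end{equation}
where $z_i\in\R^m$, $Q_{\A_i}\succeq0$, $\lambda_i\ge0$, and $R_{\A_i}\succ0$.

\section{Hierarchical Equilibrium Formulation}\label{sec:game}

A scenario specifies which attacker infiltrates, if any, the infiltration stage $\kappa$, and the last stage $\bar n\le n$ before detection. It is drawn from a known distribution, independently of $x_1$ and the noise. As in \cite[Remarks~5 and 7]{source}, there is at most one infiltration. Each controller plans as though it will remain in charge through stage $n$.

S leads by announcing a sensor $\eta$, and the controllers react optimally. The resulting cost to S is
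\begin{equation}
J(\eta):=\E\sum_{k=1}^{\bar n}\big(\|x_{k+1}\|_{Q_\F}^2+\|u_k\|_{R_\F}^2\big),
\end{equation}
where the expectation includes the scenario. Let $J_\emptyset$ be the cost of the silent sensor $s_k\equiv0$. We define the {\em benefit} of $\eta$ and the value of each class by
\begin{equation}
g(\eta):=J_\emptyset-J(\eta),\qquad g_p:=\sup_{\eta\in\Upsilon_p}g(\eta).
\end{equation}
A Stackelberg equilibrium sensor in the sense of \cite{source} is a maximizer of $g$ over $\Upsilon_0$.

\begin{remark}
Additive guarantees for $g$ and for $J$ are equivalent. We state multiplicative guarantees for $g$ because none relative to the SDP can hold for $J$; see Corollary~\ref{cor}(ii).
\end{remark}

\section{Follower (Controller) Reactions}\label{sec:controller}

In this section, we rederive the reduction of \cite{source} in a form suited to our constructions. The control-free state is given by $x_1^o=x_1$ and $x_{k+1}^o=Ax_k^o+v_k$, and has covariance $\Sigma_k^o$. The output $s_k$ differs from the output of the same sensor applied to $x^o$ by a linear function of $u_{[1,k-1]}$. By induction, $\cS_k:=\sigma(s_{[1,k]})$ is generated by the control-free outputs, whatever the control strategy. With $\cS_0$ trivial, set
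\[
\hat x_k^o:=\E\{x_k^o|\cS_k\},\qquad \nu_k:=\hat x_k^o-\E\{x_k^o|\cS_{k-1}\},\qquad D_k:=\cov(\nu_k).
\]

For $h\in\R^m$, consider the deterministic version of the problem that starts at $x_k=h$, with no noise and with all $z_i=0$. F minimizes its cost over stages $k,\ldots,n$, and an attacker minimizes its cost over stages $\max\{k,\kappa\},\ldots,n$. These problems are strictly convex, so their solutions are unique and linear in $h$. Let $h'\Gamma_kh$ be the resulting cost to S over stages $k,\ldots,\bar n$, averaged over scenarios. Let $h'W_kh$ be the same quantity when all inputs are zero. The matrices $\Gamma_k,W_k\succeq0$ do not depend on the sensor, and we define
\[
G_k:=W_k-\Gamma_k.
\]

\begin{lemma}\label{lem:reduction}
For every $\eta\in\Upsilon_\infty$, the optimal inputs are almost surely unique, and $g(\eta)=\sum_{k=1}^n\tr(G_kD_k)$.
\end{lemma}

\begin{proof}
Let $\Delta_0:=\E$, let $\Delta_j:=\E\{\cdot|\cS_j\}-\E\{\cdot|\cS_{j-1}\}$ for $1\le j\le n$, and let $\Delta_{n+1}:=\mathrm{id}-\E\{\cdot|\cS_n\}$. These are mutually orthogonal projections of $L^2$ that sum to the identity, so every expected quadratic cost is a sum over components. Inputs of finite cost lie in $L^2$, and they are adapted exactly when $\Delta_ju_k=0$ for $j>k$. Each controller therefore optimizes each component separately.

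For $1\le j\le n$, we have $\Delta_jx_j=\nu_j$, $\Delta_jz_i=0$, and $\Delta_jv_k=0$ for $k\ge j$. Moreover, $\Delta_jx_k$ is unaffected by the inputs for $k\le j$. Hence the $j$th component of the optimal input is the deterministic response to $h=\nu_j$ at stage $j$. The component $\Delta_0u$ does not depend on the sensor, and it is the input used under the silent sensor. Deleting the other components thus turns $J(\eta)$ into $J_\emptyset$, and it adds $\sum_j\E\{\nu_j'G_j\nu_j\}$ to the cost.
\end{proof}

For any symmetric matrices $D_1,\ldots,D_n$, put $H_0:=0$ and
\begin{equation}
H_k:=AH_{k-1}A'+D_k,\qquad X_k:=\Sigma_k^o-AH_{k-1}A',\qquad Y_k:=X_k-D_k=\Sigma_k^o-H_k.
\end{equation}
If the $D_k$ come from a sensor, these are the covariances of the estimate, the prediction error, and the filtering error, respectively. Therefore $g_0\le g_1\le g_\infty\le\gs$, where
\begin{equation}\label{eq:sdp}
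\gs:=\max\Big\{\sum_{k=1}^n\tr(G_kD_k):\ D_k\succeq0,\ H_k\preceq\Sigma_k^o,\ k=1,\ldots,n\Big\}.
\end{equation}
This is the SDP of \cite{source}, written in terms of the increments of its variables $S_k=H_k$. Its value is attained by a linear sensor with added noise \cite[Proposition~1]{robust}.

At a feasible point, $X_1=\Sigma_1$ and $X_{k+1}=AY_kA'+\Sigma_v$ are positive definite, and
\[
P_k:=X_k^{-1/2}D_kX_k^{-1/2}
\]
satisfies $0\preceq P_k\preceq I$. If $s_k=L_k'x_k$, Gaussian conditioning gives
\begin{equation}\label{eq:proj}
D_k=X_kL_k(L_k'X_kL_k)^\dagger L_k'X_k,\qquad \tr(X_k^{-1}D_k)=\rank L_k,
\end{equation}
so that $P_k$ is the orthogonal projection onto the range of $X_k^{1/2}L_k$.

\begin{remark}
If a solution of \eqref{eq:sdp} happens to have every $P_k$ idempotent, the construction in \cite{source} converts it into an optimal memoryless sensor. What can fail is the existence of such a solution.
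\end{remark}

\section{Leader (Sensor) Actions}\label{sec:sensor}

\subsection{Memoryless Sensors}

We first recall the single-stage solution \cite{tamura}. For $X\succ0$ and symmetric $\Theta$, let $\Pi_+$ be the orthogonal projection onto the span of the eigenvectors of $X^{1/2}\Theta X^{1/2}$ with positive eigenvalues, and set $\cL(X,\Theta):=X^{-1/2}\Pi_+$. By \eqref{eq:proj}, the choice $L_k=\cL(X_k,\Theta)$ maximizes $\tr(\Theta D_k)$ over all $0\preceq D_k\preceq X_k$. In particular, a sensor that is silent except at stage $k$ can obtain
\begin{equation}
b_k:=\max\{\tr(G_kD):\ 0\preceq D\preceq\Sigma_k^o\}.
\end{equation}

Over several stages, information disclosed now can no longer be disclosed later. Algorithm~1, in Table~\ref{tab}, accounts for this through a price matrix $\Lambda_k$.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.35}
\caption{Computation of a memoryless sensor.}\label{tab}
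\centering
\begin{tabular}{l}
\hline
\textbf{Algorithm 1:} Priced Disclosure\\
\hline
\textbf{Backward pass:} Set $\Lambda_{n+1}=0$. For $k=n,\ldots,1$, set\\
\quad $\Theta_k=G_k-A'\Lambda_{k+1}A$,\\
\quad $\beta_k=\max\{0,\lambda_{\max}((\Sigma_k^o)^{1/2}\Theta_k(\Sigma_k^o)^{1/2})\}$,\\
\quad $\Lambda_k=A'\Lambda_{k+1}A+\beta_k(\Sigma_k^o)^{-1}$.\\
\textbf{Forward pass:} For $k=1,\ldots,n$, set $L_k=\cL(X_k,\Theta_k)$ and compute $D_k$ by \eqref{eq:proj}.\\
\textbf{Output:} Return the better of this sensor and the single-stage sensor attaining $\max_kb_k$.\\
\hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:memoryless}
In every game of Section~\ref{sec:game}, Algorithm~1 returns a sensor $\eta\in\Upsilon_0$ with
\[
g(\eta)\ge\frac{\gs}{\min\{m,n\}}.
\]
Given $G_1,\ldots,G_n$, it uses $O(n)$ products, inversions, and eigen decompositions of $m\times m$ matrices.
\end{theorem}

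\begin{proof}
For any feasible point, summation by parts gives
\[
\sum_k\tr(\Lambda_kD_k)=\sum_k\tr\big((\Lambda_k-A'\Lambda_{k+1}A)H_k\big)=\sum_k\beta_k\tr\big((\Sigma_k^o)^{-1}H_k\big).
\]
Since $G_k=\Theta_k+\Lambda_k-\beta_k(\Sigma_k^o)^{-1}$, it follows that
\begin{equation}\label{eq:key}
\sum_k\tr(G_kD_k)=\sum_k\big(\tr(\Theta_kD_k)+\beta_k\tau_k\big),\qquad \tau_k:=\tr\big((\Sigma_k^o)^{-1}AH_{k-1}A'\big).
\end{equation}
We have $\Theta_k\preceq\beta_k(\Sigma_k^o)^{-1}$. The $k$th term on the right is therefore at most $\beta_k\tr((\Sigma_k^o)^{-1}H_k)\le m\beta_k$, and $\gs\le m\sum_k\beta_k$.

We claim that in the forward pass the $k$th term is at least $\beta_k$. There $D_k$ maximizes $\tr(\Theta_kD)$ over $0\preceq D\preceq X_k$. If $\beta_k=0$ or $\tau_k\ge1$, the claim follows by comparison with $D=0$. Otherwise, $AH_{k-1}A'\preceq\tau_k\Sigma_k^o$ gives $X_k\succeq(1-\tau_k)\Sigma_k^o$. Let $w$ be a unit eigenvector of $(\Sigma_k^o)^{1/2}\Theta_k(\Sigma_k^o)^{1/2}$ with eigenvalue $\beta_k$. Then
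\[
D=(1-\tau_k)(\Sigma_k^o)^{1/2}ww'(\Sigma_k^o)^{1/2}
\]
satisfies $0\preceq D\preceq X_k$ and $\tr(\Theta_kD)=(1-\tau_k)\beta_k$, which proves the claim. Thus the forward pass has benefit at least $\sum_k\beta_k\ge\gs/m$.

Finally, every feasible point has $D_k\preceq\Sigma_k^o$, so $\gs\le n\max_kb_k$.
\end{proof}

\subsection{Sensors with Memory}

A past state has components that are independent of both the current state and the earlier outputs. They can play the role of the noise that \cite{robust} injects, provided that they are never used up.

\begin{theorem}\label{thm:memory}
In every game of Section~\ref{sec:game}, the following hold.
\begin{enumerate}
\item[(i)] Let $D_{[1,n]}$ be feasible for \eqref{eq:sdp} with $D_1=0$. Some sensor in $\Upsilon_\infty$ realizes $D_{[1,n]}$. For every $\varepsilon\in(0,1)$, some sensor in $\Upsilon_1$ realizes $(1-\varepsilon)D_{[1,n]}$.
\item[(ii)] We have $g_1\ge\max\{\gs-b_1,\ \gs/2\}$. If $A$ has spectral radius less than one, then, for every $n$,
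\[
\gs-g_1\le\sum_{j\ge1}\tr\big(Q_\F A^j\Sigma_1(A^j)'\big)<\infty.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The scaled sequence is also feasible. Let $D_{[1,n]}$ now denote the sequence to be realized, and take $L_1=0$. Let $k\ge2$ and suppose that $D_{[1,k-1]}$ has been realized. Let $\tilde x$ and $\tilde\zeta$ be the errors in predicting $x_k^o$ and the control-free version of $\zeta_k$ from $\cS_{k-1}$. Then $\tilde x$ is a subvector of $\tilde\zeta$ and has covariance $X_k$.

Suppose that $\cov(\tilde\zeta)$ has rank at least $2m$. Gram--Schmidt orthogonalization gives a linear function $w$ of $\tilde\zeta$ that is standard Gaussian in $\R^m$ and independent of $\tilde x$. Choose $L_k$ so that
\[
L_k'\tilde\zeta=P_k^{1/2}X_k^{-1/2}\tilde x+(I-P_k)^{1/2}w.
\]
This vector is the innovation in $s_k$. Its covariance is $I$, and the cross-covariance of $\tilde x$ with it is $X_k^{1/2}P_k^{1/2}$. Hence $\cov(\nu_k)=X_k^{1/2}P_kX_k^{1/2}=D_k$.

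It remains to check the rank. For $\Upsilon_\infty$, the vector $x^o_{[1,k]}$ has a non-singular covariance of order $km$. Since the first stage is silent, we condition on at most $(k-2)m$ linear functionals, which leaves rank at least $2m$. For $\Upsilon_1$, the vector $\tilde\zeta$ is an invertible linear function of $(x_{k-1}^o-\hat x_{k-1}^o,v_{k-1})$, whose covariance is $\diag(Y_{k-1},\Sigma_v)$. Scaling by $1-\varepsilon$ ensures that $Y_{k-1}\succeq\varepsilon\Sigma_{k-1}^o\succ0$.

(ii) Take a solution of \eqref{eq:sdp} and replace $D_1$ by $0$. This preserves feasibility and loses at most $b_1$, so (i) gives $g_1\ge\gs-b_1$. Adding $g_1\ge b_1$ gives $g_1\ge\gs/2$. Finally, $G_1\preceq W_1\preceq\sum_{j=1}^n(A^j)'Q_\F A^j$, which yields the bound on $b_1$.
\end{proof}

\begin{remark}
Suppose that at stage $1$ the sensor can also read an earlier sample $x_0\in\R^m$ unknown to \textup{C}, where $(x_0,x_1)$ is a non-degenerate zero-mean Gaussian vector independent of the noise and the scenario. Then the rank condition also holds at $k=1$, and the same proof shows that one step of memory approaches $\gs$ itself.
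\end{remark}

\section{Limits of Noiseless Sensors}\label{sec:limits}

We now show that the factors in Theorems~\ref{thm:memoryless} and \ref{thm:memory} are tight. The matrices $G_k$ cannot be chosen freely, so we first construct a family of games in which we can control them.

\subsection{An Attacker Who Penalizes Disclosure}

Let $\|A\|\le1$ and $qI\preceq Q\preceq I$ with $q>0$. Let $U$ have orthonormal columns, and let $\rho\ge1$ and $\mu\in(0,1]$. Consider the game with one attacker and
\begin{equation}\label{eq:gadget}
B=[\,AU\ \ I_m\,],\quad Q_\F=Q_{\A_1}=Q,\quad R_\F=\diag(\rho^{-2}I,\rho I_m),\quad R_{\A_1}=I,\quad z_1=0,\quad\lambda_1=0.
\end{equation}
With probability $\mu$ the attacker is in charge from stage $1$, and otherwise there is no attack. There is no detection, i.e., $\bar n=n$. The attacker does harm by using the second input block, which is expensive for the system.

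\begin{lemma}\label{lem:gadget}
In this game, $W_k=\sum_{j=1}^{n-k+1}(A^j)'QA^j$, and
\[
U'\Gamma_kU\preceq\frac2\rho I,\qquad \Gamma_k\succeq\frac{\mu\rho q^2}{6\|A^{-1}\|^2}(I-UU').
\]
\end{lemma}

\begin{proof}
The formula for $W_k$ is immediate. Start the deterministic problem at $x_k=h$. Let $(x^\F,u^\F)$ be the trajectory of F, with cost $c_\F$, and let $(x^\F+\delta x,u^\F+\delta u)$ be that of the attacker. The optimality of F eliminates the cross terms, so
\[
h'\Gamma_kh=c_\F+\mu c_\delta,\qquad c_\delta:=\sum_{l=k}^n\big(\|\delta x_{l+1}\|_Q^2+\|\delta u_l\|_{R_\F}^2\big).
\]
Likewise, the attacker's cost at $\delta u=0$, which is at most $c_\F$, exceeds its minimum by $\sum_l(\|\delta x_{l+1}\|_Q^2+\|\delta u_l\|^2)$. Thus $c_\delta\le\rho c_\F$. If $h=Uy$, the input $(-y,0)$ sends the state to zero, so $c_\F\le\rho^{-2}\|y\|^2$. This proves the first inequality.

For general $h$, denote the second input block by $w$, and put $\delta w_{n+1}:=0$. Adding a vector $f$ to $\delta w_k$ and, if $k<n$, adding $-Af$ to $\delta w_{k+1}$ changes no state other than $x_{k+1}$. The attacker's first-order condition is therefore
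\[
Qx_{k+1}+\delta w_k-A'\delta w_{k+1}=0.
\]
Also $x_{k+1}=A(h+Uy)+w_k^\F+\delta w_k$ for some $y$. Consequently,
\[
\|(I-UU')h\|\le\|h+Uy\|\le\frac{\|A^{-1}\|}{q}\big(2\|\delta w_k\|+\|\delta w_{k+1}\|+\|w_k^\F\|\big).
\]
By the Cauchy--Schwarz inequality, the square of the last bracket is at most $6(c_\F+c_\delta)/\rho\le6h'\Gamma_kh/(\mu\rho)$.
\end{proof}

\subsection{Noiseless Disclosures and Independent Sets}

Let $\cG$ be a graph on $\{1,\ldots,d\}$ with $d\le m$. For $K\ge1$, set
\begin{equation}\label{eq:eps}
\epsilon:=(8Km)^{-2},\qquad\sigma:=\epsilon^{4m+1}.
\end{equation}
Let $\Omega$ be the symmetric $m\times m$ matrix with unit diagonal, with $\Omega_{ij}=\epsilon^{\max\{i,j\}}$ on the edges of $\cG$, and with zeros elsewhere. Then $\|\Omega-I\|\le m\epsilon<1$.

The next lemma concerns an almost constant state with covariance $\Omega^{-1}$, disclosed along $e_k$ at stage $k$. It shows that noiseless disclosures at adjacent vertices cannot both be substantial. The graded edge weights keep the errors from compounding over the stages, which allows $\sigma$ to have polynomial bit length.

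\begin{lemma}\label{lem:rigid}
Suppose that $t_1,\ldots,t_d\ge0$ and symmetric matrices $\bar X_1,\ldots,\bar X_{d+1}$ satisfy
\begin{enumerate}
\item[(a)] $\bar X_k=\Omega^{-1}-\sum_{l<k}t_le_le_l'+N_k\succeq\sigma I$ with $\|N_k\|\le K\sigma$, for $k\le d+1$;
\item[(b)] $t_k=0$ or $t_k\,e_k'\bar X_k^{-1}e_k\ge1-\sigma$, for $k\le d$.
\end{enumerate}
Build an independent set $\cI$ by scanning $k=1,\ldots,d$ and including $k$ if $t_k>0$ and no neighbor of $k$ has been included. Then $|t_k-1|\le\epsilon$ for $k\in\cI$, and $t_k\le\epsilon$ for $k\notin\cI$.
\end{lemma}

\begin{proof}
Put $c:=8K^2$, so that $8cm^2\epsilon=1$. Put $f_i:=\Omega e_i$, so that $\|f_i\|^2\le2$. From $f_i'\bar X_{d+1}f_i\ge0$ we get
\begin{equation}\label{eq:row}
\sum_{l\le d}t_l\Omega_{il}^2\le1+2K\sigma.
\end{equation}
We prove by induction on $k$ that
\begin{equation}\label{eq:ind}
|t_k-1|\le c\sigma\ \text{ if }k\in\cI,\qquad t_k\le2c\sigma\epsilon^{-2k}\ \text{ if }k\notin\cI.
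\end{equation}
This suffices, because $2c\sigma\epsilon^{-2m}\le\epsilon$.

If $k\notin\cI$ and $t_k>0$, then $k$ has a neighbor $i<k$ in $\cI$. Since $\Omega_{ik}=\epsilon^k$, \eqref{eq:row} gives $t_k\epsilon^{2k}\le(c+2K)\sigma\le2c\sigma$.

Now let $k\in\cI$. The upper bound on $t_k$ follows from \eqref{eq:row}. For the lower bound, set
\[
\cJ:=\{i\in\cI:i<k\},\qquad Z:=\Omega^{-1}-\sum_{i\in\cJ}e_ie_i',\qquad E:=\bar X_k-Z,\qquad |y|_*:=(y'\bar X_k^{-1}y)^{1/2}.
\]
By (a), $|y|_*\le\|y\|/\sqrt\sigma$. The vectors $\Omega^{1/2}e_i$, $i\in\cJ$, are orthonormal, so $Z\succeq0$. The induction hypothesis gives $\|E\|\le K\sigma+2c\sigma\epsilon^{-2m}$, and hence
\[
Z\preceq(1+\|E\|/\sigma)\bar X_k\preceq4c\epsilon^{-2m}\bar X_k\preceq(\epsilon^{2m}/\sigma)\bar X_k.
\]
It follows that $|Zf_l|_*^2\le(\epsilon^{2m}/\sigma)f_l'Zf_l\le\epsilon^{2m}/\sigma$. For $l\notin\cJ$, we have $e_l=Zf_l+\sum_{i\in\cJ}\Omega_{il}e_i$, where $0\le\Omega_{il}\le\epsilon^l$ and $|\cJ|<m$. Therefore,
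\begin{equation}\label{eq:el}
|e_l|_*\le m\epsilon^l/\sqrt\sigma,\qquad l\notin\cJ.
\end{equation}
Since $k$ has no neighbor in $\cJ$,
\[
Zf_k=e_k,\qquad Ef_k=N_kf_k-\sum_{l<k,\ l\notin\cJ}t_l\Omega_{lk}e_l.
\]
Using $\Omega_{lk}\le\epsilon^{l+1}$ together with \eqref{eq:ind} and \eqref{eq:el}, we obtain
\[
|Ef_k|_*\le(\sqrt2K+2cm^2\epsilon)\sqrt\sigma\le2K\sqrt\sigma,\qquad -f_k'Ef_k\le(2K+2cm\epsilon^2)\sigma\le3K\sigma.
\]
Finally, $e_k=\bar X_kf_k-Ef_k$ and $f_k'\bar X_kf_k=1+f_k'Ef_k$, so
\[
|e_k|_*^2=1-f_k'Ef_k+|Ef_k|_*^2\le1+7K^2\sigma.
\]
By (b), $t_k\ge(1-\sigma)/(1+7K^2\sigma)\ge1-c\sigma$.
\end{proof}

\subsection{Tightness and Computational Hardness}

\begin{theorem}\label{thm:graph}
Let $m,n\ge1$, $d:=\min\{m,n\}$, $\mu\in(0,1]$, and $\theta\in(0,1)$. For every graph $\cG$ on $d$ vertices, there is a time-invariant game of the form \eqref{eq:gadget}, with $m$ states, $m+1$ inputs, horizon $n$, and attack probability $\mu$, such that
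\[
d\le J_\emptyset\le d+\theta,\qquad \gs\ge d-\theta,\qquad |g_0-\ind(\cG)|\le\theta.
\]
For rational $\mu$ and $\theta$, its data are rational and computable in time polynomial in $m$, $n$, and the bit lengths of $\mu$ and $\theta$. From any $\eta\in\Upsilon_0$, one can obtain in polynomial time an independent set of size at least $g(\eta)-\theta$.
\end{theorem}

\begin{proof}
{\em The game.} Set $\alpha:=\theta/(10mn)$ and $K:=2n\alpha^{-2(m+n)}$, and take $\epsilon$, $\sigma$, and $\Omega$ as above. Let $T$ be the cyclic shift $Te_j=e_{j-1}$, with indices modulo $m$, and let $\Phi:=\diag(\alpha^{-1},\ldots,\alpha^{-m})$. In \eqref{eq:gadget}, take
\begin{gather*}
A=\alpha T,\qquad U=e_1,\qquad q=\alpha^{2m+2},\qquad Q=qI+(1-q)e_me_m',\\
\rho=6/(\mu q^3\sigma^7),\qquad\Sigma_1=\Phi\Omega^{-1}\Phi,\qquad\Sigma_v=\sigma\alpha^{-2m}I.
\end{gather*}
For rational $\mu$ and $\theta$, these data are computable in polynomial time.

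{\em Moving coordinates.} Let $\Psi_k:=A^{k-1}\Phi$ and $y_k:=\Psi_k^{-1}x_k^o$, and let $\bar\Sigma_k:=\cov(y_k)$. The increment $y_{k+1}-y_k$ has covariance $\sigma\alpha^{-2(m+k)}\Phi^{-2}$, which lies between $\sigma I$ and $K\sigma I/(2n)$. Thus, for $k\le n+1$,
\begin{equation}\label{eq:Sbar}
(1-\alpha)I\preceq\Omega^{-1}\preceq\bar\Sigma_k\preceq\Omega^{-1}+\tfrac12K\sigma I\preceq(1+\alpha)I.
\end{equation}
Write $\bar D_k:=\Psi_k^{-1}D_k(\Psi_k^{-1})'$, and define $\bar X_k$ likewise. Write $\bar G_k:=\Psi_k'G_k\Psi_k$, and define $\bar W_k$ and $\bar\Gamma_k$ likewise. The objective of \eqref{eq:sdp} becomes $\sum_k\tr(\bar G_k\bar D_k)$, and its constraints become $\bar D_k\succeq0$ and $\sum_{l\le k}\bar D_l\preceq\bar\Sigma_k$. At a feasible point,
\begin{equation}\label{eq:Xbar}
\bar X_k=\bar\Sigma_k-\sum_{l<k}\bar D_l\succeq\sigma I,\qquad k\le n+1.
\end{equation}

The matrix $\bar Q_l:=\Psi_{l+1}'Q\Psi_{l+1}$ is diagonal. Its $j$th entry is $\alpha^{2(l-j)}$ if $j\equiv l\pmod m$, and $q\alpha^{2(l-j)}$ otherwise. This entry equals $1$ if $j=l$ and is at most $\alpha^2$ if $j\ne l$. Under the silent sensor all inputs vanish, so $J_\emptyset=\sum_{l=1}^n\tr(\bar Q_l\bar\Sigma_{l+1})$. The diagonal entries of $\Omega^{-1}$ are at least $1$, and therefore
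\[
d\le J_\emptyset\le(1+\alpha)(d+mn\alpha^2)\le d+\theta.
\]
Since $\bar W_k=\sum_{l=k}^n\bar Q_l$, we also have
\begin{equation}\label{eq:Wbar}
e_ke_k'\preceq\bar W_k\preceq(1+n\alpha^2)I\quad(k\le d),\qquad\bar W_k\preceq n\alpha^2I\quad(k>d).
\end{equation}
For $k\le d$, we have $\Psi_ke_k=\alpha^{-1}e_1$ and $\Psi_k'(I-e_1e_1')\Psi_k\succeq\alpha^{2m}(I-e_ke_k')$. Lemma~\ref{lem:gadget} then gives
\begin{equation}\label{eq:Gbar}
e_k'\bar G_ke_k\ge1-\frac{2}{\rho\alpha^2}\ge1-\alpha,\qquad\bar\Gamma_k\succeq\sigma^{-7}(I-e_ke_k').
\end{equation}

{\em The SDP value.} Take $\bar D_k=(1-\alpha)e_ke_k'$ for $k\le d$, and $\bar D_k=0$ afterwards. This is feasible by \eqref{eq:Sbar}, so $\gs\ge(1-\alpha)^2d\ge d-\theta$.

{\em Upper bound on $g_0$.} Let $\eta\in\Upsilon_0$; we may assume that $g(\eta)\ge0$. For $k\le d$, put $t_k:=\bar D_k(k,k)\le2$ and $o_k:=\tr\bar D_k-t_k\ge0$. By \eqref{eq:Wbar}, \eqref{eq:Gbar}, and $\sum_{k\le n}\tr\bar D_k\le2m$,
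\begin{equation}\label{eq:upper}
0\le g(\eta)\le\sum_{k\le d}t_k+2\alpha-(\sigma^{-7}-1)\sum_{k\le d}o_k.
\end{equation}
Hence $o_k\le4m\sigma^7$. Since $\bar D_k\succeq0$,
\begin{equation}\label{eq:close}
\|\bar D_k-t_ke_ke_k'\|\le o_k+\sqrt{t_ko_k}\le3\sqrt{o_k}\le\sigma^3.
\end{equation}
Together with \eqref{eq:Sbar} and \eqref{eq:Xbar}, this gives condition (a) of Lemma~\ref{lem:rigid}. If $L_k=0$, then $t_k=0$. If $L_k\ne0$, then \eqref{eq:proj} and \eqref{eq:close} give
\[
1\le\tr(\bar X_k^{-1}\bar D_k)\le t_k\,e_k'\bar X_k^{-1}e_k+m\sigma^2,
\]
so condition (b) holds as well. The lemma and \eqref{eq:upper} yield
\[
g(\eta)\le|\cI|+d\epsilon+2\alpha\le|\cI|+\theta.
\]
Since $t_k>0$ exactly when $L_k\ne0$, the set $\cI$ can be read off from the sensor.

{\em Lower bound on $g_0$.} Let $\cI$ be a largest independent set. For $k\in\cI$, let $L_k$ have the single nonzero column $X_k^{-1}e_1$, and let $L_k=0$ otherwise. By \eqref{eq:proj}, $\bar D_k=t_ke_ke_k'$ for $k\le d$, with $t_k>0$ exactly on $\cI$. Conditions (a) and (b) hold as before, and the scan in Lemma~\ref{lem:rigid} returns $\cI$. By \eqref{eq:Gbar}, the benefit is at least $(1-\alpha)(1-\epsilon)|\cI|\ge\ind(\cG)-\theta$.
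\end{proof}

\begin{corollary}\label{cor}
Let $d=\min\{m,n\}$. The following hold, and they remain true for time-invariant games with one attacker and any fixed rational attack probability $\mu\in(0,1]$.
\begin{enumerate}
\item[(i)] For all $m$ and $n$, the supremum of $\gs/g_0$ over games with $\gs>0$ equals $d$. Thus the SDP is exact for memoryless sensors in all games of size $(m,n)$ if and only if $d=1$.
\item[(ii)] If $d\ge2$ and $\theta\in(0,1)$, there is a game in which the cost $J_\emptyset-\gs$ given by the SDP is at most $2\theta$, whereas every sensor in $\Upsilon_0$ costs at least $d-1-\theta$.
\item[(iii)] For $n=2$ and $m\ge2$, the suprema of $\gs/g_1$ and $\gs/g_\infty$ over games with $\gs>0$ both equal $2$.
\item[(iv)] Fix $\delta\in(0,1)$. Unless $\mathrm{P}=\mathrm{NP}$, no algorithm running in time polynomial in $n$ and the bit length of the data always returns $\eta\in\Upsilon_0$ with $g(\eta)\ge g_0/d^{1-\delta}$, even when $m=n$.
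\end{enumerate}
\end{corollary}

\begin{proof}
For (i) and (ii), apply Theorem~\ref{thm:graph} to the complete graph, and use Theorem~\ref{thm:memoryless}.

For (iii), note that there is no past state to read at stage $1$. At the last stage, $L_n=\cL(X_n,G_n)$ is optimal among all $0\preceq D_n\preceq X_n$. Thus $g_\infty=g_1=g_0$ when $n=2$, and (i) applies.

For (iv), take $m=n=d$ and $\theta=1/(4d)$. Such an algorithm would produce an independent set of size at least
\[
\frac{\ind(\cG)-\theta}{d^{1-\delta}}-\theta\ge\frac{\ind(\cG)}{2d^{1-\delta}}.
\]
Zuckerman \cite{zuckerman} has proved that, for every $\delta'>0$, it is NP-hard to approximate the maximum clique of a $d$-vertex graph within $d^{1-\delta'}$. Pass to the complement graph and take $\delta'=\delta/2$.
\end{proof}

\section{Illustrative Examples}\label{sec:examples}

{\em Scenario 1 - An SDP with No Idempotent Solution.} This example isolates the failure of \cite[Theorem~4]{sab}, which concerns linear objectives over the feasible set of \eqref{eq:sdp}. Let $m=n=2$ and $A=\Sigma_1=\Sigma_v=I$. With $a=(1,1)'$ and $f=(4,-3)'$, minimize the affine function
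\[
e_2'D_1e_2+a'D_2a+f'Y_2f.
\]
All three terms are non-negative. If they vanish, then $D_1=te_1e_1'$, $D_2a=0$, and $Y_2f=0$. Since $D_2+Y_2=X_2=2I-D_1$, this forces $0=a'X_2f=2-4t$. Conversely, $t=1/2$ and $D_2=X_2ff'X_2/(f'X_2f)$ give a feasible point of value zero. Every minimizer therefore has $P_1=\diag(1/2,0)$, which is not idempotent.

{\em Scenario 2 - A Fixed Plant over a Long Horizon.} The plant in Theorem~\ref{thm:graph} depends on $n$, and its gap comes from the initial state. The next result shows that a gap can also persist over time.

\begin{theorem}\label{thm:long}
Let $\mu\in(0,1]$ and $\theta>0$. There are a constant $c>0$ and a game of the form \eqref{eq:gadget}, with $m=3$, $\|A\|<1$, and data independent of $n$, such that $g_1\ge cn$ and $g_0\le(3/4+\theta)g_1$ for all sufficiently large $n$.
\end{theorem}

\begin{proof}
For small $\alpha>0$, take $Q=I$, $U=[\,e_1\ e_2\,]$, $\rho=6/(\mu\alpha^{10})$, and
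\[
A=\alpha\begin{bmatrix}0&0&1\\0&1&0\\1&0&0\end{bmatrix},\qquad
\Sigma_1=\Sigma_v=\begin{bmatrix}1&0&0\\0&1&\alpha^2\\0&\alpha^2&\alpha^4+\alpha^6\end{bmatrix}.
\]
Below, $O(\cdot)$ refers to $\alpha\to0$ and is uniform in $k$, $n$, and the sensor. We have $\Sigma_k^o\preceq(1+O(\alpha^2))I$ and $\Sigma_k^o(3,3)=O(\alpha^2)$. Lemma~\ref{lem:gadget} gives
\begin{equation}\label{eq:G3}
U'G_kU\succeq(\alpha^2-2/\rho)I,\qquad G_k\preceq\frac{\alpha^2}{1-\alpha^2}I-\alpha^{-8}e_3e_3'.
\end{equation}

Take $D_1=0$ and $D_k=(1-\alpha)UU'$ for $k\ge2$. Then $Y_1\succeq\alpha e_1e_1'$, and $Y_k\succeq\alpha e_1e_1'$ implies
\[
Y_{k+1}=AY_kA'+\Sigma_v-D_{k+1}\succeq\begin{bmatrix}\alpha&0&0\\0&\alpha&\alpha^2\\0&\alpha^2&\alpha^3\end{bmatrix}\succeq\alpha e_1e_1'.
\]
The sequence is thus feasible, and Theorem~\ref{thm:memory}(i) gives
\begin{equation}\label{eq:g1}
g_1\ge(2-O(\alpha))\,\alpha^2(n-1).
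\end{equation}

Now consider a memoryless sensor. Call stage $k$ {\em safe} if $D_k(3,3)\le\alpha^8$. A safe stage has $\tr D_k\le2+O(\alpha^2)$. We claim that if stages $k$ and $k+1$ are both safe, then at least one of $\tr D_k$ and $\tr D_{k+1}$ is at most $1+O(\alpha^2)$.

If $\rank L_k\le1$, then $\tr D_k\le\|X_k\|$, and the claim holds. Otherwise, $Y_k$ has rank at most one by \eqref{eq:proj}. Since $X_k(3,3)\ge\alpha^4$, we have
\[
Y_k(3,3)\ge\tfrac12X_k(3,3),\qquad D_k(1,3)^2\le D_k(1,1)D_k(3,3)\le2\alpha^4X_k(3,3).
\]
With $Y_0:=0$, the identity $X_k=AY_{k-1}A'+\Sigma_v$ and $\Sigma_v(1,3)=0$ give
\[
X_k(1,3)^2\le\alpha^2Y_{k-1}(3,3)X_k(3,3)=O(\alpha^4)X_k(3,3).
\]
Therefore $Y_k(1,1)=Y_k(1,3)^2/Y_k(3,3)=O(\alpha^4)$.

Let $f:=e_3-\alpha^2e_2$. Then $A'f=\alpha e_1-\alpha^3e_2$ and $f'\Sigma_vf=\alpha^6$, so $f'D_{k+1}f\le f'X_{k+1}f=O(\alpha^6)$. It follows that
\[
\alpha^4D_{k+1}(2,2)\le2f'D_{k+1}f+2D_{k+1}(3,3)=O(\alpha^6).
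\]
Hence $\tr D_{k+1}\le1+O(\alpha^2)$, which proves the claim.

By \eqref{eq:G3}, two consecutive safe stages contribute at most $(3+O(\alpha^2))\alpha^2$ to the benefit. A pair containing an unsafe stage contributes at most $O(\alpha^2)-1<0$. A single leftover stage contributes at most $(3+O(\alpha^2))\alpha^2$. Thus
\[
g_0\le(3+O(\alpha^2))\,\alpha^2\lceil n/2\rceil.
\]
Compare this with \eqref{eq:g1}, fixing $\alpha$ small enough and then taking $n$ large.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined how much of the SDP value noiseless linear sensors can guarantee in the secure sensor design game. Without memory, the worst-case fraction is exactly $1/\min\{m,n\}$, and a two-pass recursion attains it. Unless $\mathrm{P}=\mathrm{NP}$, no efficient algorithm improves on this by a fixed power of $\min\{m,n\}$, even relative to the best memoryless sensor. With one step of memory, the worst-case fraction is $1/2$, and on stable plants the loss is bounded uniformly in the horizon. Storing a state sample may carry a security risk of its own \cite[Remark~1]{source}, and these results quantify what can be lost by avoiding it.

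Some questions remain open. $\bullet$ Our worst-case games are badly conditioned, and better guarantees may hold under bounds on the conditioning or on the number of inputs. $\bullet$ For fixed stable plants with $m=3$ and long horizons, Theorems~\ref{thm:memoryless} and \ref{thm:long} place the worst ratio $\gs/g_0$ between $4/3$ and $3$. We have not determined its value, or how it grows with $m$.

\begin{thebibliography}{99}
\bibitem{mo} Y.~Mo and B.~Sinopoli, ``Secure control against replay attacks,'' in \emph{Proc. 47th Allerton Conf. Communication, Control, and Computing}, 2009.
\bibitem{pasqualetti} F.~Pasqualetti, F.~D\"orfler, and F.~Bullo, ``Attack detection and identification in cyber-physical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, 2013.
\bibitem{kg} E.~Kamenica and M.~Gentzkow, ``Bayesian persuasion,'' \emph{American Economic Review}, vol.~101, 2011.
\bibitem{tamura} W.~Tamura, ``Bayesian persuasion with quadratic preferences,'' SSRN working paper, 2018.
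\bibitem{sab} M.~O. Sayin, E.~Akyol, and T.~Ba\c{s}ar, ``Hierarchical multistage Gaussian signaling games in noncooperative communication and control systems,'' \emph{Automatica}, vol.~107, 2019. Theorem numbers refer to arXiv:1609.09448.
\bibitem{source} M.~O. Sayin and T.~Ba\c{s}ar, ``Secure sensor design against undetected infiltration: Minimum impact-minimum damage,'' arXiv:1801.01630, 2018.
\bibitem{robust} M.~O. Sayin and T.~Ba\c{s}ar, ``Persuasion-based robust sensor design against attackers with unknown control objectives,'' \emph{IEEE Trans. Autom. Control}, vol.~66, 2021. Numbering refers to arXiv:1901.10618.
\bibitem{deception} M.~O. Sayin and T.~Ba\c{s}ar, ``Deception-as-defense framework for cyber-physical systems,'' arXiv:1902.01364, 2019.
\bibitem{tanaka} T.~Tanaka, K.-K.~K. Kim, P.~A. Parrilo, and S.~K. Mitter, ``Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.
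\bibitem{omp} M.~Oszmaniec, F.~B. Maciejewski, and Z.~Pucha{\l}a, ``Simulating all quantum measurements using only projective measurements and postselection,'' \emph{Phys. Rev. A}, vol.~100, 2019; arXiv:1807.08449.
\bibitem{barnoy} A.~Bar-Noy, R.~Bar-Yehuda, A.~Freund, J.~Naor, and B.~Schieber, ``A unified approach to approximating resource allocation and scheduling,'' \emph{J. ACM}, vol.~48, 2001.
\bibitem{tzoumas} V.~Tzoumas, L.~Carlone, G.~J. Pappas, and A.~Jadbabaie, ``LQG control and sensing co-design,'' arXiv:1802.08376, 2018.
\bibitem{ye} L.~Ye, N.~Woodford, S.~Roy, and S.~Sundaram, ``On the complexity and approximability of optimal sensor selection and attack for Kalman filtering,'' arXiv:2003.11951, 2020.
\bibitem{zuckerman} D.~Zuckerman, ``Linear degree extractors and the inapproximability of Max Clique and Chromatic Number,'' \emph{Theory of Computing}, vol.~3, pp.~103--128, 2007.
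\end{thebibliography}

\end{document}
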